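# How far the stable window of a refractory excitable network can be widened

Claude

*Autonomous unpublished manuscript*

## Abstract

Moosavi, Montakhab and Valizadeh found that a refractory period gives a random network of excitable nodes a window $1<\lambda<\lambda_p$ of couplings with steady self-sustained activity. For a long refractory period of $R$ steps, its width is about $\pi^2/(2R)$. We ask how much a better network can achieve. Our results concern linear stability in the mean-field map of their model, extended to dense networks of $n$ homogeneous modules. In every strongly connected excitatory network, the stable couplings have logarithmic measure $O(n^2\log R/R)$. A window of fixed width therefore needs $\Omega(\sqrt{R/\log R})$ modules. For $R\ge120$, a chain of $n$ modules reaches $\lambda_p\ge\min\{(1+2/R)^n,R/20\}$, while no excitatory network exceeds $R+1$. Among uncorrelated excitatory networks, the optimal width is $\Theta(\log R/R)$. Inhibition removes the lower bound on the number of modules: 38 modules, with weights tuned to $R$, give a window whose width is bounded below independently of $R$.

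## Introduction

Networks of excitable nodes describe how activity spreads among neurons and how infections spread among hosts. In the simplest models, activity sustains itself once the largest eigenvalue $\lambda$ of the weight matrix exceeds one [1]. Cortical activity appears to stay near this threshold [2], which has prompted a search for mechanisms that act over a range of couplings. Hierarchical structure [3] and inhibition [4] are two candidates.

Moosavi, Montakhab and Valizadeh [5] proposed refractoriness as another. On a random graph they found a window $1<\lambda<\lambda_p$ in which activity settles at a level with branching ratio one, and beyond which it oscillates. They computed $\lambda_p$ numerically for long refractory periods and found that it stays above one. They also asked whether adding inhibition would enlarge the regime of stable dynamics and scaling.

Oscillations caused by a fixed recovery time are well studied in homogeneous populations, including epidemic models [6,7], cellular automata [8] and spiking neurons [9,10]. For delayed logistic equations on patches, they have been located for a given dispersal matrix in limiting regimes [11]. We know of no earlier bound on the window that is uniform over coupling matrices, nor of a network in this model whose window stays open as $R\to\infty$.

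Here we supply both, for the mean-field map defined below.

| Class of networks | Best possible $\lambda_p$ |
|---|---|
| Random graph of [5] | $1+R(1-\cos(\pi/R))$ |
| Excitatory, $n$ modules | at most $\exp(1000n^2\log(R+1)/R)$ |
| Excitatory, $n$ modules, $R\ge120$ | at least $\min\{(1+2/R)^n,R/20\}$ |
| Excitatory, any number of modules | $\Theta(R)$ |
| Excitatory and uncorrelated | $1+\Theta(\log R/R)$ |
| 38 excitatory and inhibitory modules | at least $1+c$, with $c>0$ absolute |

The first row is an elementary calibration. The main result is the contrast between the second row and the last: excitation alone needs polynomially many modules for a task that a fixed number can perform with inhibition.

We first define the model, then prove the bounds and give the constructions. The Appendix treats arbitrarily large ranges of couplings.

## Model

The $N$ nodes are divided into $n$ modules, whose sizes $N_j$ are fixed fractions of $N$. A node of module $j$ projects to a node of module $i$ with a fixed probability $q$. The weight is uniform between $0$ and $2\lambda W_{ij}/(qN_j)$. A node that has not fired during the last $R$ steps fires with probability $f(\text{input})$, where $f(y)=\min\{1,\max\{0,y\}\}$. Throughout, $R\ge2$. The model of [5] is the case $n=1$, $W=1$, with $R=r+1$.

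The active fractions of the modules obey the mean-field map

$$
x_i(t+1)=\Big(1-\sum_{k=0}^{R-1}x_i(t-k)\Big)\,f\big(\lambda (Wx(t))_i\big).\tag{1}
$$

All our theorems are about this map. It describes the limit $N\to\infty$ with the other parameters fixed.

A network is *excitatory* if $W$ is nonnegative and irreducible. We then normalize its spectral radius $\rho(W)$ to one, so that $\lambda$ is the largest eigenvalue of the mean weight matrix. A network is *mixed* if each column of $W$ is either nonnegative or nonpositive.

A coupling $\lambda$ is *stable* if (1) has a fixed point at which all inputs lie in $(0,1)$ and the Jacobian has spectral radius below one. A module with input above one has undamped oscillations of period $R+1$, which is why saturation is excluded. We write $\Sigma$ for the set of stable couplings and put

$$
\lambda_p=\sup\{\Lambda\ge1:(1,\Lambda)\subset\Sigma\}.
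$$

## Results

### Mean-field analysis

At a fixed point, put $y_i=Rx_i$ and $s_i=1-y_i$, and let $\alpha_i$ be $R$ times the input. For $0<\alpha_i<R$, stationarity reads

$$
\alpha=\lambda Wy,\qquad y_i=\frac{\alpha_i}{1+\alpha_i},\qquad s_i=\frac1{1+\alpha_i}.\tag{2}
$$

Let $D=\operatorname{diag}(\alpha_i)$ and $S=\operatorname{diag}(s_i)$. Linearizing (1) shows that the nonzero eigenvalues of the Jacobian are the reciprocals of the zeros of

$$
\Phi(w)=\det\big(I+g(w)D-w\lambda SW\big),\qquad g(w)=\frac1R\sum_{k=1}^Rw^k.\tag{3}
$$

Stability means that $\Phi$ has no zero in the closed unit disc, which we call simply *the disc*. On its boundary,

$$
g(e^{i\theta})=\frac{\sin(R\theta/2)}{R\sin(\theta/2)}\,e^{i(R+1)\theta/2}.\tag{4}
$$

Consider an excitatory network. Equation (2) is also the equilibrium equation of the multigroup SIS model. It has exactly one nonzero nonnegative solution if $\lambda>1$, that solution is positive, and there is none if $\lambda\le1$ [12]. We use this solution for all $\lambda>1$, even when some $\alpha_i\ge R$.

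The matrix $P_{ij}=\lambda W_{ij}y_j/\alpha_i$ is stochastic and diagonally similar to $\lambda SW$. It can therefore replace $\lambda SW$ in (3). This has three consequences.

First, $\rho(\lambda WS^2)=\rho(SP)<1$. By the implicit function theorem $\alpha$ is smooth in $\lambda$, and $\alpha'=(I-\lambda WS^2)^{-1}Wy\ge0$.

Second, $1=\rho(\lambda SW)\ge\lambda\min_i s_i$. Stability requires $s_i>1/(R+1)$, so

$$
\Sigma\subset(1,R+1).\tag{5}
$$

Third, let $|w|\le1$ and $\operatorname{Re}\gamma\ge0$. By Gershgorin's theorem, the eigenvalues of $I+\gamma D-wP$ have nonnegative real part, and positive real part if $\operatorname{Re}\gamma>0$. Hence $\Phi$ does not vanish at points of the disc where $\operatorname{Re}g>0$. In particular $\Phi>0$ on $[0,1]$.

We will use the following *onset argument* repeatedly. Suppose that real polynomials, positive on $[0,1]$, converge to a polynomial whose only possible zero in the disc is a simple zero at $1$. Then they eventually have no zero in the disc. Indeed, a single zero near $1$ must be real, and so must exceed $1$.

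**Lemma 1.** *Let $0\le p\le1$, $\alpha>0$ and $c_R=1-\cos(\pi/R)$. The polynomial $1-pw+\alpha g(w)$ has no zero in the disc if*

$$
(1+p)\,\alpha/R<(1-p)^2+2p\,c_R.\tag{6}
$$

*Proof.* The point $w=1$ is not a zero. Put $a=\alpha/R$, $w=e^{i\theta}$ with $0<\theta\le\pi$, and $c=1-\cos\theta$. Multiplying by $(1-w)/w$, we see that $w$ is a zero exactly when

$$
aw^R=a-(1+p)c-i(1-p)\sin\theta.
$$

The imaginary parts give $\sin R\theta\le0$, so $c\ge c_R$. The moduli give $a(1+p)=(1-p)^2+2pc$. This contradicts (6). No zero therefore crosses the circle as $\alpha$ decreases to $0$, and the onset argument finishes the proof. ∎

For the random graph, $p=1$ and $\alpha=\lambda-1$. At $a=c_R$ there is a zero at $e^{i\pi/R}$. Thus

$$
\lambda_p=1+R\big(1-\cos(\pi/R)\big)=1+\frac{\pi^2}{2R}+O(R^{-3}).
$$

For $R=4$ this is about $2.17$, with a critical mode of period $8$. This agrees with the oscillation seen in [5] at $\lambda=2.2$. The constant $\pi^2/2$ is known from the continuous-time analogue [7].

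### A bound for all excitatory networks

**Theorem 1.** *Every excitatory network of $n$ modules satisfies*

$$
\log\lambda_p\le\int_\Sigma\frac{d\lambda}{\lambda}\le\frac{1000\,n^2\log(R+1)}{R}.
$$

The proof has two steps. We first show that a stable state must be almost marginal. We then show that a network can be almost marginal only on a small set of couplings.

**Lemma 2.** *If $R\ge1000n^2$ and $\lambda$ is stable, then $\operatorname{tr}(I-SP)^{-1}\ge R/(105n)$.*

*Proof.* For $|w|\le1$ and $\operatorname{Re}\gamma\ge0$, let $A(w,\gamma)$ be the sum of the principal arguments of the eigenvalues of $I+\gamma D-wP$. These eigenvalues lie in the closed right half-plane. So $A$ is a continuous branch of the argument of the determinant wherever the determinant is nonzero. Put

$$
\sigma=\frac1{4n},\qquad \theta_0=\frac{2\pi}R,\qquad\theta_1=\theta_0+\frac{2\sigma}R<\frac7R,\qquad w_j=e^{i\theta_j}.
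$$

By (4), $g(w_0)=0$ and $\operatorname{Re}g\ge0$ on the arc from $w_0$ to $w_1$. Moreover $g(w_1)=\gamma e^{i\varphi}$, where

$$
\gamma=\frac{\sin\sigma}{R\sin(\theta_1/2)}\in\Big[\frac1{15n},1\Big],\qquad \varphi=\sigma+\frac{\theta_1}2\le\frac{0.2535}{n}.
$$

We use the inequality behind the Erdős–Lax theorem [13]. If $|z|<1$, then

$$
\frac{d}{d\theta}\arg(1-ze^{i\theta})<\frac12.\tag{7}
$$

*The phase at $w_0$.* We have $A(w_0,0)=\sum_j\arg(1-w_0p_j)$, where the $p_j$ are the eigenvalues of $P$. No term is singular, since $\Phi(w_0)\ne0$. The eigenvalue $p_1=1$ contributes $\theta_0/2-\pi/2$. The other eigenvalues are closed under conjugation, so for $r<1$ the sum $\sum_{j\ge2}\arg(1-rp_je^{i\theta})$ vanishes at $\theta=0$. Applying (7) and letting $r\to1$ gives

$$
A(w_0,0)\le-\frac\pi2+\frac{n\pi}R.
$$

*Moving to $w_1$.* The polynomial $\Phi$ has at most $nR$ zeros, all outside the disc. By (7),

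$$
A(w_1,\gamma e^{i\varphi})\le A(w_0,0)+\frac{nR}2(\theta_1-\theta_0)=A(w_0,0)+\frac14.
$$

*Rotating to real $\gamma$.* The eigenvalues $\nu_j$ of $D^{-1}(I-w_1P)$ have nonnegative real part, again by Gershgorin's theorem. We have

$$
\det(I+\gamma e^{i\psi}D-w_1P)=\det D\prod_j(\nu_j+\gamma e^{i\psi}).
$$

For $0\le\psi\le\varphi$, the argument of each factor changes at rate at most $1/\cos\varphi$. Combining the three estimates,

$$
A(w_1,\gamma)\le-\frac\pi2+\frac{n\pi}R+\frac14+\frac{n\varphi}{\cos\varphi}<-1.
$$

Now put $Q_\gamma=(I+\gamma D)^{-1}P$. This matrix is nonnegative and has spectral radius below one. Therefore

$$
1<-A(w_1,\gamma)=\sum_{k\ge1}\frac{\sin k\theta_1}{k}\operatorname{tr}Q_\gamma^k\le\theta_1\operatorname{tr}(I-Q_\gamma)^{-1}.
$$

It remains to pass from $Q_\gamma$ to $Q_1=SP$. Write $[(I-Q_\gamma)^{-1}]_{ii}=1/(1-E_i(\gamma))$, where $E_i(\gamma)$ is the total $Q_\gamma$-weight of the first-return loops at $i$. The weight of each loop is log-convex in $\gamma$, so $E_i$ is convex. Since $E_i(0)\le1$, it follows that $1-E_i(\gamma)\ge\gamma(1-E_i(1))$. Hence

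$$
\operatorname{tr}(I-Q_1)^{-1}\ge\gamma\operatorname{tr}(I-Q_\gamma)^{-1}\ge\frac1{15n}\cdot\frac R7.\qquad∎
$$

*Proof of Theorem 1.* By (5) we may assume $R\ge1000n^2$. For every $\lambda>1$, define

$$
\eta=\frac{105n}R,\qquad Q=SP,\qquad H=Q\big((1+\eta)I-Q\big)^{-1},\qquad\Psi=-\log\det\Big(I-\frac Q{1+\eta}\Big).
$$

The power series of $\Psi$ has nonnegative terms, and $\rho(Q)<1$. Thus $0\le\Psi\le n\log(1+1/\eta)$.

Since $Q$ is diagonally similar to $\lambda S^2W$,

$$
d\Psi=\sum_iH_{ii}\,(d\log\lambda+2\,d\log s_i).
$$

The first-return loops at $i$ have total weight at most $s_i/(1+\eta)$ for the matrix $Q/(1+\eta)$. So $0\le H_{ii}\le s_i/(1+\eta-s_i)$. As $s_i$ is monotone in $\lambda$,

$$
\int H_{ii}\,|d\log s_i|\le\int_0^1\frac{ds}{1+\eta-s}=\log(1+1/\eta).
$$

We obtain the sum rule

$$
\int_1^\infty\operatorname{tr}H\,\frac{d\lambda}\lambda\le3n\log(1+1/\eta).\tag{8}
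$$

Next we bound the integrand from below on $\Sigma$. The function $\chi(u)=u/(1+\eta u)$ is increasing and subadditive on $u\ge0$. For $\xi=a+ib$ with $a>0$, we have $1/\operatorname{Re}(1/\xi)=a+b^2/a$, and so

$$
\operatorname{Re}\frac1{\xi+\eta}\ge\chi\Big(\operatorname{Re}\frac1\xi\Big).
$$

Sum this over the eigenvalues $\xi$ of $I-Q$ and apply Lemma 2. For $\lambda\in\Sigma$ we get

$$
\operatorname{tr}H\ge\operatorname{tr}\big((1+\eta)I-Q\big)^{-1}-n\ge\frac1{2\eta}-n\ge\frac{0.395}{\eta}.
$$

By (8), $\int_\Sigma d\lambda/\lambda\le3n\eta\log(1+1/\eta)/0.395\le800\,n^2\log(R+1)/R$. ∎

### A relay of pacemakers

Lemma 2 suggests how to widen the window: a fresh module should become marginal whenever the previous one is about to oscillate. The fresh module then drives the older ones and damps them. A spread of local thresholds also underlies the Griffiths phases of [3].

**Theorem 2.** *For $R\ge120$ and every $n$, some excitatory network of $n$ modules has*

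$$
\lambda_p\ge\Lambda:=\min\{(1+2/R)^n,\ R/20\}.
$$

Together with (5), this shows that the largest $\lambda_p$ among excitatory networks is $\Theta(R)$.

*Proof.* Put $b=1+2/R$. Let $W^0_{jj}=b^{1-j}$ for all $j$ and $W^0_{j,j+1}=b^{1-j}$ for $j<n$, with all other entries zero. For $1/2\le\lambda\le\Lambda$, put $\lambda_j=\lambda b^{1-j}$. Equation (2) becomes

$$
\alpha_j=\lambda_j(y_j+y_{j+1}),\qquad y_{n+1}=0.
$$

Its largest solution $\alpha^0$ is found by taking the larger root of a quadratic for $j=n,\dots,1$ in turn. It is continuous in $\lambda$ and satisfies $\lambda_j-1\le\alpha_j<2\Lambda$. In particular $y_{j+1}\ge1-b/\lambda_j$. This also holds for $j=n$, because $\lambda_n\le b$.

The polynomial (3) is the product of the factors $1-p_jw+\alpha_jg(w)$, where $p_j=\lambda_j/(1+\alpha_j)\le1$. Consider a factor with $\alpha=\alpha_j>0$ and put $d=1-p_j$. Then

$$
\alpha d=\lambda_jy_{j+1}\ge\lambda_j-b=(1+\alpha)(1-d)-b,
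$$

which gives $\alpha(1-2d)\le d+2/R$. Since $c_R\ge4/R^2$, condition (6) follows from

$$
(2-d)\,\alpha/R<d^2+8(1-d)/R^2.
$$

We check this in three cases.

- If $d\le1/10$, then $\alpha\le\frac54(d+2/R)$. The left side is at most $5d/(2R)+5/R^2\le d^2+105/(16R^2)$, and $105/16<7.2$.
- If $1/10<d\le2/5$, then $\alpha\le5(d+1/60)<35d/6$. The left side is below $35d/360<d^2$.
- If $d>2/5$, the left side is below $3.2\Lambda/R\le0.16<d^2$.

A factor with $\alpha_j=0$ is $1-\lambda_jw$ with $\lambda_j\le1$, and $\lambda_j=1$ holds for at most one $j$. So the only possible zero of $\Phi$ in the disc is a simple zero at $1$.

To make the network irreducible, add $\varepsilon$ to every entry of $W^0$. As $\varepsilon\downarrow0$, the largest solution of (2) decreases to a solution for $W^0$ that dominates $\alpha^0$, hence to $\alpha^0$. The convergence is uniform in $\lambda$ by Dini's theorem.

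The new spectral radius $\rho_\varepsilon$ is at least one and tends to one. By compactness and the onset argument, every $\lambda\in(1/\rho_\varepsilon,\Lambda]$ is stable once $\varepsilon$ is small. Dividing the matrix by $\rho_\varepsilon$ completes the proof. ∎

### Uncorrelated networks

An excitatory network is *uncorrelated* if $W_{ij}=u_iv_j$ with $u_i,v_j>0$. This is the usual mean-field description of a random graph with an arbitrary joint distribution of in-degrees and out-degrees. Here we can determine the order of the optimal width, with no restriction on $n$.

**Theorem 3.** *The supremum of $\lambda_p-1$ over all uncorrelated networks is $\Theta(\log R/R)$.*

*Proof.* Put $m_i=u_iv_i$, so that $\sum_i m_i=1$. The solution of (2) is $\alpha_i=u_iX$, where $X>0$ is related to $\lambda$ by

$$
\frac1{\lambda(X)}=\sum_i\frac{m_i}{1+u_iX}.
$$

Every row of $P$ equals $\pi$, where $\pi_i=\lambda m_i/(1+\alpha_i)$. Consequently

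$$
\Phi=\big(1-w+wgM(g)\big)\prod_i(1+\alpha_ig),\qquad M(\gamma)=\sum_i\frac{\pi_i\alpha_i}{1+\alpha_i\gamma}.\tag{9}
$$

Differentiation and partial fractions give

$$
\kappa:=\frac{d\log\lambda}{d\log X}=M(1),\qquad M(\gamma)=\frac{\lambda(X)/\lambda(\gamma X)-1}{1-\gamma}\quad(0<\gamma<1).
$$

*Upper bound.* Let $K$ be a large constant and let $R\ge K^2$. Smaller $R$ are covered by (5). We claim that $\kappa<K/R$ throughout the window. In what follows, $o(1)$ refers to $K\to\infty$, uniformly in $R$ and in the network.

Suppose the claim fails. Since $\kappa\to0$ as $X\to0$, there is a first $X$ at which $\kappa=K/R$. At this point $\lambda(X)/\lambda(\gamma X)\le\gamma^{-\kappa}$ for $0<\gamma<1$. Hence

$$
\kappa\le M(\gamma)\le4\kappa\log K\qquad\text{for }K^{-0.9}\le\gamma\le K^{-0.6}.
$$

By the mean value theorem in the variable $\log\gamma$, some $\gamma$ in this interval has $\gamma|M'(\gamma)|=o(1)M(\gamma)$. Fix this $\gamma$. For $|z-i\gamma|\le\gamma/2$ we have $|1+\alpha_iz|\ge(1+\alpha_i\gamma)/5$, and therefore

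$$
|M(z)-M(\gamma)|\le10\gamma|M'(\gamma)|=o(1)M(\gamma).
$$

Let $k$ be an integer nearest to $R\gamma M(\gamma)/(2\pi)$, and put $\theta=2\pi k/R$. Our bounds give $k\to\infty$, $k\gamma\to0$ and $\theta\to0$. In particular $\theta=\gamma M(\gamma)(1+o(1))$.

For $|\xi-1|\le1/4$, put $w=\exp(i\theta-\theta\gamma\xi)$. Then $|w|<1$, and

$$
w^{-1}-1=-i\theta(1+o(1)),\qquad g(w)=\frac{w(1-w^R)}{R(1-w)}=i\gamma\xi(1+o(1)).
$$

Thus $w^{-1}-1+gM(g)=i\theta(\xi-1+o(1))$. By Rouché's theorem, $\Phi$ has a zero in the disc. This contradiction proves the claim.

When $\max_i\alpha_i=1/R$, we have $\lambda\le1+1/R$. The window has ended by the time $\max_i\alpha_i=R$, when $X$ is $R^2$ times larger. Integrating the claim gives $\log\lambda_p\le(1+2K\log R)/R$.

*Lower bound.* For $R<4$ use the random graph. Otherwise put $J=\lfloor\log_2R\rfloor-1$ and choose

$$
u_j=2^j,\quad m_j=\frac1{30R}\quad(1\le j\le J),\qquad u_0=\frac1{30R},\quad m_0=1-\frac J{30R}.
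$$

For $0<X\le1$ we have $\alpha_j\le R/2$ and $\lambda\le2$. We show that $\Phi(e^{i\theta})\ne0$ for $0\le\theta\le\pi$.

If $\theta<\pi/(R+1)$, then $\operatorname{Re}g>0$ and there is no zero. If $g=0$, then $\Phi=1-w\ne0$. In the remaining cases, (4) gives

$$
|\alpha_j+1/g|\ge\big|\operatorname{Im}\,e^{i\theta/2}(\alpha_j+1/g)\big|=(R-\alpha_j)\sin(\theta/2)\ge1/3.
$$

So the product in (9) is nonzero. We also have

$$
\sum_{j=1}^J\frac{\min\{1,\alpha_j\}}{|\alpha_j+1/g|}\le16.
$$

Indeed, the terms with $\alpha_j\le1$ contribute at most $6$. All but two of the other terms have $|\alpha_j+1/g|\ge\alpha_j/2$, and these contribute at most $4$. The two exceptions contribute at most $6$.

Including the term $j=0$, we obtain

$$
|gM(g)|\le\frac{2(16+3)}{30R}<\frac4{3R}\le|1-w|.
$$

Hence no zero of $\Phi$ crosses the circle for $0<X\le1$. As $X\to0$, $\Phi\to1-w$, so the onset argument gives stability throughout. Finally, $\lambda(1)\ge1+J/(45R)$. ∎

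### Networks with inhibition

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $R\ge2$, some mixed network of 38 modules has $\rho(W)=1$ and $\lambda_p\ge1+c$. Its stable state is continuous on $1<\lambda\le1+c$ and tends to the silent state as $\lambda\downarrow1$.*

We first show that mixed networks can imitate cubic maps. Recovering polynomials from weakly driven units is a standard device in neural network approximation [14]. For an analytic map $F$, define

$$
\langle F\rangle(v,g)=\int_0^1DF\big((1-s+sg)v\big)\,ds.
$$

For a monomial of degree $d$, this is its derivative multiplied by $(1+g+\dots+g^{d-1})/d$.

**Lemma 3.** *Let $F:\mathbb R^m\to\mathbb R^m$ be a polynomial map of degree at most three with $F(0)=0$. For small $\varepsilon>0$ there are a mixed network of $2\binom{m+3}3-2$ modules, a real rational map $F_\varepsilon$, and linear forms $\ell_i$ with positive coefficients independent of $\varepsilon$, such that:*

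1. *$F_\varepsilon(v)=F(v)+O(\varepsilon|v|^4)$ on bounded subsets of $\mathbb C^m$.*
2. *The nonzero eigenvalues of $W$ are those of $DF(0)$.*
3. *Suppose $v=\lambda F_\varepsilon(v)$ and all $\alpha_i=\varepsilon\ell_i(v)$ lie in $(0,1)$. Then $\alpha$ solves (2), and the zeros of $\Phi$ in the disc are those of $\det\big(I-w\lambda\langle F_\varepsilon\rangle(v,g(w))\big)$.*

*Proof.* As $\ell$ ranges over linear forms with positive coefficients, the polynomials $\ell-\ell^2+\ell^3$ span all polynomials of degree at most three without constant term. To see this, take a linear functional that annihilates them. By scaling, it annihilates $\ell$, $\ell^2$ and $\ell^3$ separately. By polarization it is then zero.

Choose a basis of this form, with $\binom{m+3}3-1$ elements. Expanding $F(v/\varepsilon)$ in it gives vectors $c_i=O(\varepsilon^{-3})$ such that

$$
F=\sum_ic_i(\varepsilon\ell_i-\varepsilon^2\ell_i^2+\varepsilon^3\ell_i^3).
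$$

Then $F_\varepsilon=\sum_ic_i\,\varepsilon\ell_i/(1+\varepsilon\ell_i)$ satisfies item 1.

Split each term in two by writing $c_i$ as a nonnegative vector plus a nonpositive vector, and relabel. Let $L$ have rows $\varepsilon\ell_i$, let $C$ have columns $c_i$, and put $W=LC$. This network is mixed. Item 2 follows from $CL=DF(0)$.

If $v=\lambda F_\varepsilon(v)$, then $v=\lambda Cy$, so $\alpha=Lv$ solves (2). Sylvester's identity gives

$$
\Phi=\det(I+gD)\,\det\big(I-w\lambda C(I+gD)^{-1}SL\big).
$$

The first factor does not vanish in the disc. Finally, $C(I+gD)^{-1}SL=\langle F_\varepsilon\rangle(v,g)$, because

$$
\int_0^1\frac{ds}{(1+\alpha(1-s+sg))^2}=\frac1{(1+\alpha)(1+\alpha g)}.\qquad∎
$$

We also need the following bounds in the disc:

$$
|g|\le1,\qquad\operatorname{Re}g\ge-7/8.\tag{10}
$$

It suffices to check the second on the circle. For $0<\theta\le\pi$,

$$
R\operatorname{Re}g=\frac{\sin((R+\frac12)\theta)}{2\sin(\theta/2)}-\frac12.
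$$

The fraction is negative only if $\theta>2\pi/(2R+1)$, and it is then at least $-(2R+1)/4$. This gives (10) for $R\ge2$.

*Proof of Theorem 4.* Apply Lemma 3 with $m=3$ and $F(v)=v-G(v)$, where

$$
\begin{aligned}
G_1&=v_1^2-2kv_1v_3,\\
G_2&=3v_1^3-2v_1v_2-3v_1^2v_3+(10k-6+2\delta)v_2v_3,\\
G_3&=v_1^2-v_2+(4k-2)v_1v_3.
\end{aligned}
$$

We will take $k$ large and $\delta>0$ small. The network has 38 modules. Since $DG(0)$ is nilpotent, $\rho(W)=1$.

*An eigenvalue that ignores refractory feedback.* The point $\bar v=(1,1,0)$ is fixed by $G$. Write $h=1+g$ and $T=1+g+g^2$. Then

$$
B(g):=\langle G\rangle(\bar v,g)=\begin{pmatrix}h&0&-kh\\3T-h&-h&-T+(5k-3+\delta)h\\h&-1&(2k-1)h\end{pmatrix}.
$$

Expanding the determinant gives

$$
\det\big((1+\zeta)I-B\big)=\zeta\Big[\zeta^2-\big((2k-1)h-3\big)\zeta+(h+1)\big((k-2)h+2\big)\Big]+\delta h(\zeta-g).\tag{11}
$$

For $\delta=0$, the root $\zeta=0$ is present for every $g$. The map $G$ was chosen for this cancellation.

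As $k\to\infty$, the other two roots are $(h+1)/2+O(1/k)$ and $2kh+O(1)$, uniformly on the compact set (10). Fix $k$ so large that both have real part at least $1/4$. Then fix $c>0$ so that

$$
|1-\mu\zeta|<1\tag{12}
$$

whenever $0<\mu\le c$ and $\zeta$ is within $1/8$ of one of these two roots. Neither $k$ nor $c$ depends on $R$.

For small $\delta>0$, the third root $\zeta_0(g)$ is simple, analytic and $O(\delta)$ on a neighbourhood of the set (10). By (11), $\zeta_0(1)=\delta/(3k-3)+O(\delta^2)>0$. Given $R$, fix $\delta$ so small that the other two roots have moved by less than $1/8$, and that $\psi(w)=w\zeta_0(g(w))$ satisfies

$$
\psi(1)>0,\qquad c|\psi'|<1/2\ \text{ in the disc}.\tag{13}
$$

*Scaling out the coupling.* For $\lambda=1+\mu$ with $0<\mu\le c$, put $\tau=\mu/\lambda$ and $\Delta=\operatorname{diag}(\tau,\tau^2,\tau)$. Then $G(\Delta v)=\tau\Delta G(v)$. By item 1 of Lemma 3,

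$$
\widetilde G(v):=\tau^{-1}\Delta^{-1}\big(\Delta v-F_\varepsilon(\Delta v)\big)=G(v)+O(\varepsilon).
$$

This holds on bounded complex sets, uniformly in $\mu$, and hence also for derivatives.

The equation $\Delta v=\lambda F_\varepsilon(\Delta v)$ is equivalent to $\widetilde G(v)=v$. By (11), $\det(I-DG(\bar v))=-2\delta\ne0$. So for small $\varepsilon$ there is a solution $v=\bar v+O(\varepsilon)$, continuous in $\lambda$. The corresponding $\alpha_i=\varepsilon\ell_i(\Delta v)$ lie in $(0,1)$ and tend to zero as $\lambda\downarrow1$.

*Stability.* The matrix $\lambda\langle F_\varepsilon\rangle(\Delta v,g)$ is similar to $I-\mu(\widetilde B-I)$, where $\widetilde B=\langle\widetilde G\rangle(v,g)=B+O(\varepsilon)$. For small $\varepsilon$, the eigenvalues of $\widetilde B-I$ still satisfy (12) and (13), uniformly in $\mu$.

A zero $w$ of $\Phi$ in the disc would satisfy $1/w=1-\mu\zeta$ for one of these eigenvalues, evaluated at $g(w)$. Inequality (12) excludes two of them. For the third, the equation is $w-1=\mu\psi(w)$. Then $w\neq1$, and

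$$
(w-1)\Big(1-\mu\,\frac{\psi(w)-\psi(1)}{w-1}\Big)=\mu\psi(1).
$$

By (13), the second factor has positive real part and the right side is positive. This forces $\operatorname{Re}w>1$, which is impossible in the disc. ∎

## Concluding Remarks

On the random graph, the window of [5] closes like $1/R$. No uncorrelated degree distribution improves this by more than a logarithmic factor, and a logarithmic gain is attainable. Modular structure can reverse the trend and make the window grow linearly in $R$.

For a fixed target $\Lambda>1$, the number of excitatory modules needed to reach $\lambda_p\ge\Lambda$ lies between $\Omega(\sqrt{R/\log R})$ and $O(R)$. We have not closed this gap, and we have not optimized the constants. For $\Lambda\le1+c$, inhibition reduces the number to at most 38. This answers the stability part of the question raised in [5].

These results have limits. Stability is local, so other attractors may coexist with the stationary state. The mixed networks use large, finely balanced weights that depend on $R$, and we do not claim that they are biologically realistic. The bounds concern the piecewise linear transfer function of [5] in the dense limit. We make no claim about avalanche exponents.

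## Appendix: Arbitrary ranges of couplings

By (5), any two stable couplings of an excitatory network have ratio below $R+1$. Inhibition removes this ceiling too, provided the state need not grow out of the silent one. In the following example $W$ is nilpotent, so $\lambda$ is an overall gain rather than an eigenvalue.

**Theorem 5.** *For every $R\ge2$ and $\Lambda>1$, some mixed network of 68 modules has $[1,\Lambda]\subset\Sigma$.*

*Proof.* Apply Lemma 3 with $m=4$ to the map given by $F_j=v_0^j$ for $j=1,2,3$, and

$$
F_0=\tfrac12v_0^2+\tfrac14v_3+v_1v_3-\tfrac34v_1v_2^2+(1+\delta)(v_3-v_2^2).
$$

The positive vector $v=(\lambda^{-1},1,\lambda^{-1},\lambda^{-2})$ solves $v=\lambda F(v)$. With $V=\operatorname{diag}(v)$, and $h$ and $T$ as before,

$$
V^{-1}\lambda\langle F\rangle V=\begin{pmatrix}\frac h2&\frac h2-\frac T4&-\frac T2-(1+\delta)h&\frac54+\delta+\frac h2\\1&0&0&0\\h&0&0&0\\T&0&0&0\end{pmatrix}.
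$$

Therefore, for every $\lambda$,

$$
\det(I-w\lambda\langle F\rangle)=(1-w)\Big(1+\frac{1-g}2\,w\Big)+\delta gw^2.
$$

By (10), $|1-g|<2$ in the disc. For $\delta=0$, the only zero in the disc is thus a simple zero at $1$, where the derivative is $-1$. For small $\delta>0$ this zero moves to $1+\delta+O(\delta^2)$. Fix such a $\delta$, so that the disc contains no zero.

Taking $w=1$ gives $\det(I-\lambda DF(v))=\delta\ne0$. For small $\varepsilon$, the equation $v=\lambda F_\varepsilon(v)$ therefore has a nearby positive solution, uniformly for $\lambda\in[1,\Lambda]$. Its determinant converges uniformly in the disc to the one above. Item 3 of Lemma 3 gives stability. ∎

## References

1. Larremore, D. B., Shew, W. L., Ott, E. & Restrepo, J. G. Effects of network topology, transmission delays, and refractoriness on the response of coupled excitable systems to a stochastic stimulus. *Chaos* **21**, 025117 (2011).
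2. Beggs, J. M. & Plenz, D. Neuronal avalanches in neocortical circuits. *J. Neurosci.* **23**, 11167–11177 (2003).
3. Moretti, P. & Muñoz, M. A. Griffiths phases and the stretching of criticality in brain networks. *Nat. Commun.* **4**, 2521 (2013).
4. Larremore, D. B., Shew, W. L., Ott, E., Sorrentino, F. & Restrepo, J. G. Inhibition causes ceaseless dynamics in networks of excitable nodes. *Phys. Rev. Lett.* **112**, 138103 (2014).
5. Moosavi, S. A., Montakhab, A. & Valizadeh, A. Refractory period in network models of excitable nodes: self-sustaining stable dynamics, extended scaling region and oscillatory behavior. arXiv:1706.09746 (2017).
6. Hethcote, H. W., Stech, H. W. & van den Driessche, P. Nonlinear oscillations in epidemic models. *SIAM J. Appl. Math.* **40**, 1–9 (1981).
7. Nakata, Y. A periodic solution of period two of a delay differential equation. arXiv:1801.09244 (2018).
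8. Rozenblit, F. & Copelli, M. Collective oscillations of excitable elements: order parameters, bistability and the role of stochasticity. arXiv:1101.6054 (2011).
9. Cáceres, M. J., Cañizo, J. A. & Torres, N. On the local stability of the elapsed-time model in terms of the transmission delay and interconnection strength. arXiv:2504.17358 (2025).
10. Falorsi, L., Vinci, G. V. & Mattia, M. Spectral theory for population density dynamics of spiking neurons with refractoriness. arXiv:2607.20699 (2026).
11. Chen, S., Shen, Z. & Wei, J. Hopf bifurcation of a delayed single population model with patch structure. arXiv:1912.11780 (2019).
12. Lajmanovich, A. & Yorke, J. A. A deterministic model for gonorrhea in a nonhomogeneous population. *Math. Biosci.* **28**, 221–236 (1976).
13. Lax, P. D. Proof of a conjecture of P. Erdős on the derivative of a polynomial. *Bull. Amer. Math. Soc.* **50**, 509–513 (1944).
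14. Pinkus, A. Approximation theory of the MLP model in neural networks. *Acta Numerica* **8**, 143–195 (1999).
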